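\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\rm E}}
\newcommand{\Pp}{{\rm P}}
\newcommand{\var}{{\rm var}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Learning Distribution-Guided Scores from Repeated Top Lists:\\
Minimax Rates and the Cost of Averaging by Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent On each of $T$ days, responses are recorded for $n$ units, together
with a list of the $[ns]$ units that rank highest on an unobserved covariate.
In a linear model, the mean responses of the listed ranks are an affine image
of the distribution-guided scores (D-rank) of Kim et al.\ (2017). We ask how
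accurately these scores can be learned when the covariate distribution is
unknown. For $T$ polynomial in $n$ with exponent above $1/2$, the minimax total
squared error has order $\sqrt n\,(\log\log n)/T$. No function of the rank-wise
average responses attains this rate, although pooled least-squares methods for
choosing scores are all of that form. The smallest worst-case error of such a
function is asymptotic to
$(2\sigma^2/\pi)\arcsin(\sqrt s)\{n\log(T/\sqrt n)\}^{1/2}/T$, and it is reached
by minimizing the residual sum of squares over all distributions. Optimal
scaling is worse by a power of $n$. The minimax rate is attained by thinning each
day until it has as many large responses as another day, and averaging over
all pairs of days. For exponents below $1/2$, the minimax rate is $\sqrt n/T$ and
the averages suffice.
\end{abstract}

\section{Introduction}

Our question comes from the analysis of investor attention by \citet{Kim:2017}.
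Their data cover $1{,}771$ stocks on $537$ trading days. A return is available
for every stock, but attention is seen only through a daily list of the $30$
most discussed stocks. To regress on this list, they score each rank by an
expected order statistic of a distribution chosen by the analyst, and call the
result the D-rank. The D-rank of the true covariate distribution is
asymptotically optimal. Since that distribution is unknown, they try three
candidates and compare the residuals accumulated over the days.

The last step treats the scores as something to be learned from the data, and
it raises two questions. How accurately can the scores be learned if no
candidates are supplied? Is the residual sum of squares the right tool? When the
same scores are fitted to all days, this criterion uses the data only through
the average response at each rank. The averages are the obvious summary, as the
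targets are their expectations. However, a given rank corresponds to a
different population quantile on each day, and averaging discards what the
responses reveal about this displacement.

The standard data-driven scores come from optimal scaling, which amounts to
isotonic regression of the averages \citep{Kimeldorf:1992}. The risk of
isotonic regression is well understood \citep{Zhang:2002,Chatterjee:2015}.
Order restrictions and related constraints on rank strata are also used in
judgment post-stratification \citep{Wang:2008,Frey:2011}. Expected order
statistics satisfy much more than monotonicity: \citet{Kadane:1971} and
\citet{Mallows:1973} relate them to a classical moment problem. Fitting over
all distributions therefore resembles nonparametric estimation of a mixture,
which is known to regularize itself \citep{Polyanskiy:2020,Jiang:2026}. When the
covariate is observed, expected order statistics can be estimated by
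$L$-statistics; see, for example, \citet{Lando:2025}. We know of no minimax
theory for estimating the vector of scores from ranks and responses.

In this paper, we find the minimax rate, and we determine the best risk that
the averages allow, including its constant. Suppose that the top $[ns]$ of $n$
units are listed on $T=n^{a+o(1)}$ days, with $a>1/2$, and that the errors are
$N(0,\sigma^2)$. Over a class of covariate distributions restricted only by
moment bounds, the worst-case total squared errors are as follows.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Estimator & $T\times$ risk\\ \hline
Rank-wise averages & of order $n$\\
Optimal scaling & at least of order $\min\{n,(nT)^{1/3}\}$\\
Best function of the averages &
 $\sim(2\sigma^2/\pi)\arcsin(\sqrt s)\,\{n\log(T/\sqrt n)\}^{1/2}$\\
Best estimator & of order $\sqrt n\,\log\log n$\\ \hline
\end{tabular}
\end{center}
The third line is attained by the selection rule of \citet{Kim:2017}, run over
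all distributions. The fourth needs a new estimator, which pools about
$\sqrt n$ neighbouring ranks without incurring a smoothing bias. It is built
from post-stratification \citep{Holt:1979}, $U$-statistics
\citep{Hoeffding:1948}, and a correction in the spirit of the generalized
jackknife \citep{Schucany:1971}. Its effect is similar to that of aligning
randomly shifted curves before averaging them \citep{Kneip:1992,Bigot:2010},
although no shift is estimated.

Section 2 describes the model. Section 3 constructs the estimator and
establishes the minimax rate. Section 4 treats methods based on the averages,
and Section 5 discusses the scope of the results. All proofs are in the Appendix.

\section{The D-rank as an Unknown Parameter}

For days $t=1,\ldots,T$ and units $i=1,\ldots,n$, let
\[
Y_i^t=W_i^t+\epsilon_i^t,\qquad
W_i^t=\mu_Y+\rho\sigma_Y\frac{X_i^t-\mu_X}{\sigma_X},\qquad \rho>0 .
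\]
The covariates $X_i^t$ are independent and identically distributed (IID). The
errors are IID and independent of the covariates, and they have a fixed distribution
with mean $0$ and variance $\sigma^2\in(0,\infty)$. Rank $1$ goes to the largest
covariate of the day, and ties are broken at random. Equivalently,
$W_i^t=g(U_i^t)$, where $g$ is nonincreasing, the $U_i^t$ are uniform on
$(0,1)$, and rank $r$ goes to the $r$th smallest value $U^t_{(r:n)}$. We write
$W^t_{(r:n)}$ and $Y^t_{[r:n]}$ for the signal and the response of that unit.

We observe all responses and the ranks up to $m=[ns]$, where $s\in(0,1]$ is
fixed. The target is the vector $\theta=(\theta_{r:n})_{r\le m}$, where
\[
\theta_{r:n}=\E\,Y_{[r:n]}=\E\,g(U_{(r:n)})=\mu_Y+\rho\sigma_Y\alpha_{(r:n)}
\]
and $\alpha_{(r:n)}$ is the D-rank of the standardized covariate. Thus $\theta$
is the correctly specified score function, expressed in the units of the
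response. The rank-wise averages are $y_r=T^{-1}\sum_tY^t_{[r:n]}$.

Let $\cF$ be the class of all distributions of $W$ with
\[
\E|W|^5\le M,\qquad \var(W)\ge 1/M ,
\]
where $M$ is a constant, sufficiently large in terms of $s$. No density is
required. Limits are taken as
\[
n\to\infty,\qquad \log T/\log n\to a\in[0,\infty).
\]
With $\|\cdot\|$ the Euclidean norm, the minimax risk is
\[
R_n=\inf_{\widehat\theta}\sup_{\cF}\E\|\widehat\theta-\theta\|^2 ,
\]
where randomized estimators are allowed. We define $\overline R_n$ in the same
way, with the infimum restricted to functions of $y=(y_1,\ldots,y_m)$. The letters
$c$ and $C$ denote positive constants that do not depend on $n$, $T$, the rank, or
the member of $\cF$.

\section{Estimation by Matching Days}

\subsection{Matched Averages}

Fix a continuous, strictly increasing function
$\varphi:\mathbb R\to[1/4,3/4]$. Independently for all units, attach the label
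$1$ with probability $\varphi(Y_i^t)$ and the label $0$ otherwise. The label is
a randomized indicator of a large response. Put
\[
d=\lceil\sqrt n\log n\rceil,\qquad n'=n-d,
\]
and let $K^t$ count the labels $1$ among units $1,\ldots,n'$ of day $t$. For
each ordered pair of different days $(t,t')$, do the following.
\begin{enumerate}
\item On day $t$, retain the first $K^{t'}$ units with label $1$ and the first
$n'-K^{t'}$ units with label $0$, in the order of the index $i$.
\item Rank the retained units among themselves, and let $\Phi_r^{t,t'}$ be the
response at rank $r$. If Step 1 is impossible, set $\Phi_r^{t,t'}=0$.
\end{enumerate}
Only $d$ units are deleted, so the list determines $\Phi_r^{t,t'}$ for
$r\le m-d$. The \emph{matched average} is
\[
\check\theta_r=\frac1{T(T-1)}\sum_{t\ne t'}\Phi_r^{t,t'} .
\]

\begin{theorem}\label{thm:match}
Let $n$ be sufficiently large, $T\ge2$, $r\le m-d$, and
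$\min(r,n-r)\ge n^{2/3}$. For every member of $\cF$, we have
$|\E\check\theta_r-\theta_{r:n'}|\le e^{-c\log^2n}$ and
\[
\E(\check\theta_r-\theta_{r:n'})^2\le\frac CT
\left\{\frac{\sqrt n}{\min(r,n-r)}+\var(W_{(r:n')})+\frac1T\right\}
+e^{-c\log^2n}.
\]
\end{theorem}
\noindent See Appendix A.2 for the proof.

The two assertions have simple explanations. The label count $K^{t'}$ is
binomial, so the retained units form an IID sample of size $n'$, apart from the
rare failure of Step 1. This is why the bias is negligible for every $g$.
On the other hand, units with label $1$ tend to rank high. As $K^{t'}$ varies
over its range of order $\sqrt n$, the unit selected in Step 2 moves through
about $\min(r,n-r)/\sqrt n$ of the original ranks. Each day thus contributes an
average of that many errors, whereas it contributes a single error to $y_r$.

\subsection{An Estimator of All Listed Scores}

It remains to pass from sample size $n'$ to $n$ and to treat the two ends of the
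list. Let $H$ be the $n'\times n$ matrix with entries
\[
H_{rj}=\binom{j-1}{r-1}\binom{n-j}{n'-r}\Big/\binom n{n'} .
\]
This is the probability that rank $r$ of a random subsample has rank $j$ in the
full sample, so $\theta_{r:n'}=\sum_jH_{rj}\theta_{j:n}$. We invert this relation
approximately by
\[
A=\frac n{n'}\sum_{j=0}^{J-1}\Big(I-\frac n{n'}H^{\rm T}H\Big)^jH^{\rm T},
\qquad J=\lceil a\rceil+2 .
\]
Note that $A_{rj}=0$ for $|r-j|>Jd$. Put $w=\lceil n/\log n\rceil$ and
$\ell=\lceil\log n\rceil$, and define $\widehat\theta^{\rm M}$ as follows.
\begin{enumerate}
\item For $w<r\le m-w$, let $\widehat\theta^{\rm M}_r=\sum_jA_{rj}\check\theta_j$.
\item Divide the ranks $r\le w$ into the blocks $k^2\ell\le r<(k+1)^2\ell$, and
the ranks $r>m-w$ into the blocks $k^2\ell\le m-r<(k+1)^2\ell$, for $k=0,1,\ldots$.
On each block, let $\widehat\theta^{\rm M}$ be the least-squares fit to $y$ by a
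polynomial in $r$ of degree at most $(80+2\lceil a\rceil)\ell$.
\end{enumerate}
The estimator does not use $M$ or the error distribution.

\begin{theorem}\label{thm:upper}
If $a>1/2$, then
$\sup_{\cF}\E\|\widehat\theta^{\rm M}-\theta\|^2\le C\sqrt n\,(\log\log n)/T$
for all sufficiently large $n$.
\end{theorem}
\noindent See Appendix A.3 for the proof.

\subsection{The Minimax Rate}

The factor $\log\log n$ is the sum of $1/r$ over the ranks above $n/\log n$. One
might suspect that it is an artifact of the construction. The next theorem shows that
every estimator incurs it.

\begin{theorem}\label{thm:minimax}
Suppose that the errors are normal. Then
\[
R_n\asymp\frac{\sqrt n}T\quad\mbox{if }a<1/2,\qquad\qquad
R_n\asymp\frac{\sqrt n\,\log\log n}T\quad\mbox{if }a>1/2 .
\]
The lower bounds hold even if all $n$ ranks are observed.
\end{theorem}
\noindent See Appendix A.4 for the proof.

\section{Least Squares on the Rank-wise Averages}

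Let $\cK\subset\mathbb R^m$ be the closure of the set of all D-rank vectors,
taken with arbitrary intercept and nonnegative slope. It is a convex cone,
because $\theta$ is linear in $g$. Minimizing the residual sum of squares over
all distributions gives
\[
\widehat\theta^{\rm D}
=\mathop{\rm argmin}_{f\in\cK}\sum_{t=1}^T\sum_{r=1}^m(Y^t_{[r:n]}-f_r)^2
=\mathop{\rm argmin}_{f\in\cK}\|y-f\|^2 .
\]
This estimator has no tuning parameter.

\begin{theorem}\label{thm:means}
Suppose that the errors are normal. If $a<1/2$, then
$\sup_{\cF}\E\|\widehat\theta^{\rm D}-\theta\|^2=O(\sqrt n/T)$. If $a>1/2$, then
\[
\overline R_n\sim\sup_{\cF}\E\|\widehat\theta^{\rm D}-\theta\|^2\sim
\frac{2\sigma^2}\pi\arcsin(\sqrt s)\,\frac{\{n\log(T/\sqrt n)\}^{1/2}}T .
\]
The lower bound also applies to functions of the averages at all $n$ ranks.
\end{theorem}
\noindent See Appendix A.5 for the proof.

The last sentence covers estimators that also use the mean of the unlisted
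responses. By Theorems \ref{thm:minimax} and \ref{thm:means}, the ratio
$\overline R_n/R_n$ is bounded for $a<1/2$ and has order
$\sqrt{\log n}/\log\log n$ for $a>1/2$. The residual sum of squares makes the best
possible use of the averages, and the loss occurs in forming them.

Optimal scaling replaces $\cK$ by the larger cone of all nonincreasing vectors.
Let $\widehat\theta^{\rm O}$ be the projection of $y$ onto that cone. The
following form of the familiar cube-root rate shows that this loses a power of
$n$ whenever $a>1/2$.

\begin{theorem}\label{thm:iso}
If the errors are normal and $W$ is uniform on a fixed interval, then
$\E\|\widehat\theta^{\rm O}-\theta\|^2\ge c\min\{n,(nT)^{1/3}\}/T$ for all
sufficiently large $n$.
\end{theorem}
\noindent See Appendix A.6 for the proof.

\section{Conclusion}

We have determined how accurately the D-rank can be learned from repeated top
lists. Up to a factor $\log\log n$, the $[ns]$ scores cost as much as $\sqrt n$
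free parameters, with no smoothness assumption on the covariate distribution.
Choosing the distribution by its residual sum of squares is rate optimal below
the threshold $T=n^{1/2+o(1)}$. Above it, this rule is asymptotically minimax
among methods that average by rank, and matching the days improves on all such
methods.

Two limitations should be noted. First, the results are asymptotic, and they assume
IID days and a list containing a fixed fraction of the units. The advantage of
matching over $\widehat\theta^{\rm D}$ grows slowly, and we make no numerical claim
for a serially dependent list of length $30$. The power law of index $2.3$ selected
by \citet{Kim:2017} is outside $\cF$, although the proof of Theorem
\ref{thm:match} applies to any fixed nondegenerate covariate with finite
variance. Second, we have not found the constant in $R_n$, and we have not
treated $a=1/2$ or superpolynomial $T$.

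\section*{Appendix}

\subsection*{A.1 Preliminary Lemmas}

Throughout, $n$ is sufficiently large. A quantity is \emph{negligible} if it is
uniformly $O(n^{-b})$ for every $b$. Put $\tau^2=\sigma^2/T$ and write
\[
y=\theta+\zeta+\xi ,
\]
where $\zeta_r$ averages the variables $W^t_{(r:n)}-\theta_{r:n}$ and $\xi_r$
averages the errors at rank $r$. The vectors $\zeta$ and $\xi$ are centered and
independent, and $\xi$ has covariance $\tau^2I$. Also
$\sum_{r\le n}\theta_{r:n}^2\le n\E W^2\le Cn$. The first lemma is a known type of
bound \citep[see][]{Bobkov:2019}.

\begin{lemma}\label{lem:var}
On $\cF$, $\sum_{r=1}^n\var(W_{(r:n)})\le C\sqrt n$. Hence
$\E\|\zeta\|^2\le C\sqrt n/T$.
\end{lemma}
\begin{proof}
Take two independent samples from the distribution $F$ of $W$, with empirical
distribution functions $F_n$ and $F_n'$. Since
$(x-x')^2\le2\big|x|x|-x'|x'|\big|$, the sum equals
\[
\tfrac12\E\sum_r(W_{(r:n)}-W'_{(r:n)})^2\le n\int2|x|\,\E|F_n-F_n'|\,dx
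\le C\sqrt n\int|x|\sqrt{F(1-F)}\,dx .
\]
The fifth moment bounds the last integral.
\end{proof}

Let $P_k$ be the orthonormal Legendre polynomials on $[0,1]$. We use
\begin{equation}\label{eq:leg}
|P_k|\le\sqrt{2k+1},\qquad |P_k'(u)|\le Ck\{u(1-u)\}^{-3/4},\qquad
\Big|\int_0^uP_k\Big|\le \frac Ck\quad(k\ge1).
\end{equation}
The second bound follows from \citet[Theorem 7.32.2]{Szego:1975}. It gives the
third, because $k(k+1)\int_0^uP_k=-u(1-u)P_k'(u)$. Let $Q_{n,k}$, $k<n$, be the
orthonormal polynomials of the uniform probability distribution on
$\{1,\ldots,n\}$, so that $\|Q_{n,k}\|^2=n$. Define
\[
(B_nf)_r=\E f(U_{(r:n)}),\qquad \lambda_{n,k}=\prod_{j=1}^k\frac{n-j}{n+j} .
\]
Then $\lambda_{n,k}\le e^{-k^2/n}$, and $\lambda_{n,k}\sim e^{-k^2/n}$ uniformly for
$k\le C\sqrt{n\log n}$. Part (i) below is the singular value decomposition
underlying the Bernstein--Durrmeyer operator \citep{Derriennic:1981}.

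\begin{lemma}\label{lem:poly}
(i) $B_nP_k=\lambda_{n,k}^{1/2}Q_{n,k}$ for $k<n$, and $B_nP_k=0$ for $k\ge n$.

\noindent(ii) If $k\to\infty$ and $k/n\to0$, then
$n^{-1}\sum_{r\le m}Q_{n,k}(r)^2\to\omega_s:=(2/\pi)\arcsin\sqrt s$.

\noindent(iii) Define $\phi\in(0,\pi)$ by $\sin^2(\phi/2)=(2r-1)/(2n)$. Uniformly for
$\sin\phi\ge c/\sqrt{\log n}$ and $c\sqrt n\le k\le C\sqrt{n\log n}$,
\[
Q_{n,k}(r)=\frac{2(-1)^k}{\sqrt{\pi\sin\phi}}
\Big[\cos\big\{(k+\tfrac12)\phi-\tfrac\pi4\big\}+o(1)\Big].
\]
\end{lemma}
\begin{proof}
(i) The operator $B_n$ maps $u^k$ to $r(r+1)\cdots(r+k-1)\,n!/(n+k)!$. For $k<n$,
its adjoint $f\mapsto\E f\{1+{\rm Bin}(n-1,u)\}$ maps $(r-1)\cdots(r-k)$ to
$u^k(n-1)!/(n-1-k)!$. Neither raises degrees. Hence $B_nP_k$ is orthogonal to all
polynomials of degree below $k$. It therefore vanishes for $k\ge n$ and is otherwise
a positive multiple of $Q_{n,k}$. The square of the multiplier is the product of the
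two leading coefficients, which is $\lambda_{n,k}$.

(ii) In the variable $x=(2r-n-1)/n=-\cos\phi$, the classical recurrence is
\[
xQ_{n,k}=\beta_{k+1}Q_{n,k+1}+\beta_kQ_{n,k-1},\qquad
\beta_k^2=\frac{k^2(1-k^2/n^2)}{4k^2-1} .
\]
For fixed $j$, $\beta_{k+j}\to1/2$. Thus the moments of $x$ under the weights
$Q_{n,k}(r)^2/n$ converge to those of the arcsine law on $[-1,1]$.

(iii) The polynomials $P_k\{(1+x)/2\}$ obey the same recurrence without the
factor $1-k^2/n^2$. For $j\le k$, the $j$th transfer matrices of the two recurrences differ
from each other by $O(j^2/n^2)$, and from
$\left(\begin{smallmatrix}2x&-1\\1&0\end{smallmatrix}\right)$ by
$O(j^{-2}+j^2/n^2)$. The latter matrix is an isometry for a norm that is within
a factor $C/\sin\phi$ of the Euclidean norm. All partial products are therefore
bounded by $e^{C/\sin\phi}=n^{o(1)}$. Telescoping gives
$|Q_{n,k}(r)-P_k\{(1+x)/2\}|\le n^{o(1)}k^3/n^2=o(1)$. For $P_k$, the stated formula
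holds with error $O\{1/(k\sin\phi)\}$ in the bracket
\citep[Theorem 8.21.13]{Szego:1975}.
\end{proof}

For $N_u\sim{\rm Bin}(n,u)$, define $h_u\in\mathbb R^m$ by
\[
h_u(r)=\Pp(N_u\ge r\mid1\le N_u\le m-1),
\]
extended continuously to $u\in[0,1]$. By the monotone likelihood ratio of the
binomial family, each coordinate is nondecreasing in $u$. Let $\cV_0$ be the
space of vectors that are polynomials of the prescribed degree on the blocks of
Section 3.2 and vanish elsewhere. Then $\dim\cV_0\le C\sqrt{w\ell}\le C\sqrt n$.

\begin{lemma}\label{lem:cone}
(i) Every $f\in\cK$ can be written as $f=f_m\one+\int h_u\,\nu(du)$, where $\nu$ is a
nonnegative measure on $[0,1]$ of mass $f_1-f_m$.

\noindent(ii) On each block, every $h_u$ is uniformly within $n^{-a-3}$ of a
polynomial of the prescribed degree.
\end{lemma}
\begin{proof}
(i) We have $(B_n1_{[0,u]})_r=\Pp(N_u\ge r)$, and so
$\theta_{r:n}-\theta_{r+1:n}=\int\Pp(N_u=r)\,|dg|(u)$. This is the representation for
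a D-rank vector. It extends to the closure by weak compactness.

(ii) Blocks with $k<10$ have at most $19\ell$ points, so interpolation is exact.
Let $k\ge10$ and, by continuity, $0<u<1$. The differences $h_u(r)-h_u(r+1)$ are
values of the entire function
\[
q(z)=\frac{n!\,u^z(1-u)^{n-z}}{\Gamma(z+1)\Gamma(n-z+1)\,\Pp(1\le N_u\le m-1)} .
\]
On $[1,m-1]$ we have $(\log q)''\ge-2$, and $q\le1$ at the integers, so $q\le2$.
The identity $|\Gamma(x+1)/\Gamma(x+1+iv)|^2=\prod_{j\ge1}\{1+v^2/(x+j)^2\}$ gives
\[
|q(x+iv)|\le2\exp\Big\{\frac{v^2}2\Big(\frac1x+\frac1{n-x}\Big)\Big\},
\qquad 1\le x\le m-1 .
\]
Consider the disc of radius $5k\ell$ about a point of the block. On it,
$\min(x,m-x)\ge k^2\ell/2$, and hence $|q|\le2e^{50\ell}$. The block lies within half
the radius, so the Taylor polynomial of degree $b-1$ has error at most
$4e^{50\ell}2^{-b}$ there. Summing the differences, with
$b=(80+2\lceil a\rceil)\ell$, proves the claim.
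\end{proof}

\subsection*{A.2 Proof of Theorem \ref{thm:match}}

\paragraph{Labels.}
Let $p(u)=\E\varphi\{g(u)+\epsilon\}\in[1/4,3/4]$ and $p=\int_0^1p(u)\,du$. Let $F_1$
and $F_0$ be the distribution functions of $U$ given the label. Their densities are
at most $3$. Since $p(\cdot)$ is nonincreasing,
\[
F_1(u)-F_0(u)=\frac1{p(1-p)}\int_0^u\{p(v)-p\}\,dv
\]
is concave, and it vanishes at $0$ and $1$. Its value at $1/2$ is at least
$2\E|p(U)-p(1/2)|\ge2\var\{p(U)\}$. The map $x\mapsto\E\varphi(x+\epsilon)$ is bounded,
continuous and strictly increasing. Hence this variance is a positive, weakly
continuous function on the weakly compact class $\cF$, and
\begin{equation}\label{eq:drift}
F_1(u)-F_0(u)\ge c\min(u,1-u).
\end{equation}

\paragraph{Bias.}
Extend each day to an infinite IID sequence of labelled units. Its
subsequences with label $1$ and with label $0$ are independent IID sequences,
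independent of the labels. Let $S_k$ consist of the first $k$ units of the former
and the first $n'-k$ units of the latter, and let $\iota_k$ be the unit of rank $r$
in $S_k$. Let $\Phi^*$ be the response of $\iota_k$ on day $t$ for $k=K^{t'}$.
The count $K^{t'}$ is independent of day $t$ and has the ${\rm Bin}(n',p)$
probabilities $\pi_k$. Thus, as an unordered set, $S_{K^{t'}}$ is an IID sample of
size $n'$ with label count $K^{t'}$. In particular, $\E\Phi^*=\theta_{r:n'}$.

We have $\Phi_r^{t,t'}=\Phi^*$ unless Step 1 fails. Failure is determined by the labels
and has probability at most $2e^{-d^2/(16n)}$, by Hoeffding's inequality. Given the
labels, the second moment of $\Phi^*$ is at most $4n\E Y^2$. Hence
$\E(\Phi_r^{t,t'}-\Phi^*)^2\le e^{-c\log^2n}$. This proves the bias bound and allows us
to work with $\Phi^*$.

\paragraph{Reduction of the variance.}
Split $\Phi^*$ into its signal and its error. The signal has the distribution of
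$W_{(r:n')}$. By the Hoeffding decomposition, the average of $\Phi^*$ over pairs of
days has variance at most
\[
\frac CT\Big\{\var(W_{(r:n')})+D_1+D_2+\frac{\sigma^2}T\Big\},\qquad
D_1=\sum_k\pi_k(\E\epsilon_{\iota_k})^2,\quad
D_2=\sum_{k,k'}\pi_k\pi_{k'}\E(\epsilon_{\iota_k}\epsilon_{\iota_{k'}}).
\]
Given the $U$ values in both subsequences, each error has second moment at most
$4\sigma^2$. So, for any event $\mathcal E$ determined by those values,
\begin{equation}\label{eq:event}
\E\big(|\epsilon_{\iota_k}\epsilon_{\iota_{k'}}|1_{\mathcal E}\big)\le4\sigma^2\Pp(\mathcal E).
\end{equation}

Consider next an IID sample of size $N\asymp n$, with labels $L_i$ and label count
$K$, and condition on its vector $U$. Since the errors are centered,
$\E(\epsilon_iz^{L_i}\mid U)=\chi_i(z-1)$ with $|\chi_i|\le\sigma$. Also
$|\E(e^{ivL_j}\mid U)|\le e^{-cv^2}$ for $|v|\le\pi$. Fourier inversion gives, for $i\ne j$,
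\begin{equation}\label{eq:two}
|\E(\epsilon_i\epsilon_j1_{\{K=k\}}\mid U)|\le C\int_{-\pi}^\pi v^2e^{-cNv^2}dv\le Cn^{-3/2}.
\end{equation}
Similarly, $\E(\epsilon_i1_{\{K=k\}}\mid U)$ is $\chi_i$ times a first difference of the
probabilities of $K-L_i$. These probabilities are unimodal and at most
$C/\sqrt n$, so
\begin{equation}\label{eq:one}
\sum_k|\E(\epsilon_i1_{\{K=k\}}\mid U)|\le C/\sqrt n .
\end{equation}
For $N=n'$ we have $\pi_k\E\epsilon_{\iota_k}=\E(\epsilon_{[r:n']}1_{\{K=k\}})$. Together
with $|\E\epsilon_{\iota_k}|\le2\sigma$ and (\ref{eq:one}), this gives $D_1\le C/\sqrt n$.

\paragraph{The term $D_2$.}
Up to a negligible error and a factor $2$, it suffices to sum the absolute values of
the terms with $k\le k'$, both within $d$ of $n'p$. Put $j=k'-k$. The samples $S_k$ and
$S_{k'}$ have $n'-j$ units in common. In addition, $S_k$ has $j$ private units with
label $0$, and $S_{k'}$ has $j$ private units with label $1$. There are three cases.

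(a) \emph{The units $\iota_k$ and $\iota_{k'}$ coincide.} Put $u=r/n$ and
$\bar u=\min(u,1-u)$. The sum $\sum_k\pi_k\Pp(|U_{\iota_k}-u|>2d/n)$ equals
$\Pp(|U_{(r:n')}-u|>2d/n)$ and is negligible. If $\iota_k=\iota_{k'}$, the two private
groups have equally many units that outrank it. When $|U_{\iota_k}-u|\le2d/n$, this forces
\[
\sum_{i=1}^j\big(1\{U_i^{(1)}<u-2d/n\}-1\{U_i^{(0)}\le u+2d/n\}\big)\le0 ,
\]
where $U_i^{(1)}\sim F_1$ and $U_i^{(0)}\sim F_0$ are the private values. The summands are
IID. By (\ref{eq:drift}) and $d/n=o(\bar u)$, they have mean at least $c\bar u$ and
variance at most $C\bar u$. Bernstein's inequality bounds the probability by
$e^{-cj\bar u}$. By (\ref{eq:event}), this case contributes at most
\[
C\max_k\pi_k\sum_{j\ge0}e^{-cj\bar u}\le\frac C{\bar u\sqrt n}.
\]

(b) \emph{At least one of the two units is private.} Units with the same label are
exchangeable, so the probability is at most $j/(n'-k)+j/k'\le Cj/n$. The
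contribution is at most $Cn^{-1}\sum\pi_k\pi_{k'}|k-k'|\le C/\sqrt n$.

(c) \emph{The units are distinct and both common.} The common units are
distributed as an IID sample of size $n'-j$ conditioned to have $k$ labels $1$, and
they are independent of the private units. Which units are $\iota_k$ and
$\iota_{k'}$ is determined by the $U$ values of the three groups, regardless of the
labels within the common group. By (\ref{eq:two}), the expectation over this case
has absolute value at most $Cn^{-3/2}/b(k,n'-k')$, where
\[
b(i_1,i_0)=\binom{i_1+i_0}{i_1}p^{i_1}(1-p)^{i_0}.
\]
If $pi_0\le(1-p)i_1$, then $b$ does not increase as $i_1$ increases. Otherwise, it does
not increase as $i_0$ increases. Hence $b(k,n'-k')\ge\min(\pi_k,\pi_{k'})$, and the
contribution is at most
$Cn^{-3/2}\sum\max(\pi_k,\pi_{k'})\le Cdn^{-3/2}\le C/\sqrt n$.

Altogether $D_2\le C/(\bar u\sqrt n)$, which proves the theorem. \qed

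\subsection*{A.3 Proof of Theorem \ref{thm:upper}}

On the first and last $w$ ranks, $\widehat\theta^{\rm M}$ is the projection of $y$ onto
$\cV_0$. By Lemma \ref{lem:cone} and $\theta_{1:n}-\theta_{m:n}\le C\sqrt n$, its squared
bias there is $o(1/T)$. Its total variance there is at most
$\tau^2\dim\cV_0+\E\|\zeta\|^2\le C\sqrt n/T$.

For the other ranks, put $\Lambda=(n/n')H^{\rm T}H$. Since $HB_n=B_{n'}$, Lemma
\ref{lem:poly}(i) shows that $\Lambda$ has eigenvectors $Q_{n,k}$ and eigenvalues
$\mu_k=\lambda_{n',k}/\lambda_{n,k}\in[0,1]$. Hence $A$ has operator norm at most $2J$.
For $k\le n/2$,
\[
1-\mu_k\le\sum_{j=1}^k\frac{2jd}{(n'+j)(n-j)}\le\frac{Ck^2d}{n^2}.
\]
Write $g=\sum_kc_kP_k$, so that $\sum c_k^2=\E W^2$. As $AH=I-(I-\Lambda)^J$ and
$\lambda_{n,k}\le e^{-k^2/n}$,
\[
\|AB_{n'}g-B_ng\|^2=n\sum_{k<n}c_k^2\lambda_{n,k}(1-\mu_k)^{2J}
\le Cn(d/n)^{2J}+Cne^{-n/4}=o(1/T).
\]
Because $Jd=o(w)$, the rows $w<r\le m-w$ of $A$ involve only columns
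$w/2\le j\le m-w/2$. Theorem \ref{thm:match} applies to all of these. Using Lemma
\ref{lem:var}, the risk on these rows is at most
\[
C\sum_{w/2\le j\le m-w/2}\E(\check\theta_j-\theta_{j:n'})^2+o(1/T)
\le\frac CT\Big\{\sqrt n\log\frac nw+\sqrt n+\frac nT\Big\}.
\]
Since $n/w\le\log n$ and $T\ge\sqrt n$, the theorem follows. \qed

\subsection*{A.4 Proof of Theorem \ref{thm:minimax}}

The upper bounds are contained in Theorems \ref{thm:upper} and \ref{thm:means}.

\paragraph{The lower bound $\sqrt n/T$.}
Let $W=\pm1$, with $\Pp(W=1)$ equal to $u_0=s/2$ or to $u_1=u_0+(nT)^{-1/2}$. The
Kullback--Leibler divergence is bounded even if all $nT$ signals are observed.
The two targets differ at rank $r$ by
$2n\int_{u_0}^{u_1}\Pp\{{\rm Bin}(n-1,u)=r-1\}\,du$. By Chebyshev's inequality, these
differences sum to at least $\sqrt{n/T}$ over $|r-nu_0|\le3\sqrt n$. The squared
distance between the targets is thus at least $c\sqrt n/T$, and Le Cam's two-point
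argument applies.

For $a>1/2$ we use a random perturbation of $g$. Put $G(u)=(1-u)^{1/4}-u^{1/4}$.

\begin{lemma}\label{lem:prior}
(i) Fix $\kappa>0$, let $k_0\le C\sqrt{n\log n}$, and let $f_z=\sum_{k=1}^{k_0}z_kP_k$,
where the $z_k$ are independent centered normal variables with variances at most
$n^{-3/2-4\kappa}$. Except with negligible probability, $z$ is \emph{good}, meaning that
$|f_z'|\le n^{-\kappa}|G'|$ on $(0,1)$. For good $z$, $|f_z|\le2n^{-\kappa}$.

\noindent(ii) Let $V=(V_1,\ldots,V_K)$ be uniform order statistics. If $|f'|\le b|G'|$,
then $\E\|f(V)-B_Kf\|^8\le Cb^8$.
\end{lemma}
\begin{proof}
(i) By (\ref{eq:leg}), $f_z'(u)/G'(u)$ is normal with variance at most
$Ck_0^3n^{-3/2-4\kappa}\le n^{-3\kappa}$. When $\max|z_k|\le1$, this ratio is H\"older
continuous of order $3/4$ with a constant polynomial in $n$. A union bound over a
grid of polynomial size proves the first claim. The second follows from $\int f_z=0$.

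(ii) With $u_r=r/(K+1)$, we have
$|f(V_r)-f(u_r)|\le2b|V_r-u_r|\{u_r(1-u_r)\}^{-3/4}$. The $L^8$ norm of $V_r-u_r$ is at
most $C\{u_r(1-u_r)/K\}^{1/2}$. By Minkowski's inequality, the $L^4$ norm of
$\|f(V)-B_Kf\|^2$ is at most $Cb^2K^{-1}\sum_r\{u_r(1-u_r)\}^{-1/2}\le Cb^2$.
\end{proof}

\paragraph{The prior.}
The value of $\sigma$ affects only the constants, so we write the argument for
$\sigma=1$. Fix $\kappa$ with $0<5\kappa<a-1/2$. Put
$k_0=\lfloor\sqrt{\kappa n\log n}/2\rfloor$ and $\lambda_k^*=e^{-2k^2/n}$, so that
$\lambda_k^*\ge n^{-\kappa/2}$ for $k\le k_0$. Let $z_k$ have variance $1/(nT\lambda_k^*)$.
Lemma \ref{lem:prior}(i) applies. Define
\[
g_z(u)=\begin{cases}1+n^{-\kappa}G(2u)+f_z(2u),&u\le1/2,\\-1,&u>1/2.\end{cases}
\]
For good $z$, this function is nonincreasing and gives a member of $\cF$. For other
$z$ the model is still defined, with ranks determined by the $U_i^t$. We may assume
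$\|\widehat\theta\|\le C\sqrt n$, so those $z$ contribute a negligible amount to the
Bayes risk. It therefore suffices to bound the Bayes risk from below.

We reveal, on each day, all ranks and the number $K$ of units with $U\le1/2$. The
other units carry no information about $z$. Except with negligible probability,
$|K-n/2|\le d$, and then $\lambda_{K,k}\sim\lambda_k^*$ uniformly for $k\le k_0$.

\paragraph{The information in one day.}
Let $b\in\mathbb R^{k_0}$ and $f_b=\sum b_kP_k$. Fix a good $z$ and condition on a value
of $K$ with $|K-n/2|\le d$. Then $V=(2U_{(r:n)})_{r\le K}$ consists of uniform order
statistics. Let $\delta$ be the centered vector of the top $K$ signals, let
$\widetilde Y=\delta+\epsilon$ be the centered vector of their responses, and put
$\dot\delta=f_b(V)-B_Kf_b$. Then
\begin{equation}\label{eq:mom}
(\E\|\delta\|^8)^{1/4}\le Cn^{-2\kappa},\qquad
(\E\|\dot\delta\|^8)^{1/4}\le C\|b\|^2n\log n .
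\end{equation}
The first bound is Lemma \ref{lem:prior}(ii). The second holds because
$\|f_b(V)\|^2$ is a sum of $K$ IID nonnegative terms with mean $\|b\|^2$, each at most
$(k_0+1)^2\|b\|^2$.

The derivative of the log-likelihood in the direction $b$ is the conditional
expectation, given $\widetilde Y$, of
\[
\langle\epsilon,f_b(V)\rangle=\langle\epsilon,B_Kf_b\rangle
-\langle\delta,\dot\delta\rangle+\langle\widetilde Y,\dot\delta\rangle .
\]
The first term has second moment $K\sum\lambda_{K,k}b_k^2$. By (\ref{eq:mom}), the second
has second moment at most $C\|b\|^2n^{1-2\kappa}\log n$. Call the third term $Z$, and
let $Z'$ be the same expression with $\dot\delta$ computed from an independent copy of
$V$. Then $\E(Z'\mid\widetilde Y)=0$. Let $\mathcal H^2\le2$ be the squared Hellinger
distance between the conditional distribution of $V$ given $\widetilde Y$ and its
marginal distribution. By the Cauchy--Schwarz inequality,
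\[
\{\E(Z\mid\widetilde Y)\}^2\le2\mathcal H^2\,\E(Z^2+Z'^2\mid\widetilde Y).
\]
Now $\E\mathcal H^2$ is at most the mutual information of $V$ and $\widetilde Y$, which
is at most $\E\|\delta\|^2/2$. Hence $\E\mathcal H^4\le Cn^{-2\kappa}$. Since $\epsilon$ is
standard normal and independent of $V$, (\ref{eq:mom}) gives
$(\E Z^4+\E Z'^4)^{1/2}\le C\|b\|^2n\log n$. It follows that
\[
\E\{\E(Z\mid\widetilde Y)\}^2\le C\|b\|^2n^{1-\kappa}\log n\le Cn\sum_k\lambda_k^*b_k^2 .
\]
For the remaining values of $(z,K)$, which have negligible probability, the
information is at most $\E\langle\epsilon,f_b(V)\rangle^2\le n\|b\|^2$. Therefore the
Fisher information matrix of $T$ days, averaged over the prior, is at most
$CnT\,{\rm diag}(\lambda_k^*)$. The information matrix of the prior is
$nT\,{\rm diag}(\lambda_k^*)$.

The target $\theta_{r:n}$ is affine in $z$. The van Trees inequality
\citep{Gill:1995} bounds its Bayes risk below by
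$(b^{\rm T}\nabla\theta_{r:n})^2/(b^{\rm T}\mathcal Ib)$ for every $b\ne0$, where $\mathcal I$
is the sum of these two matrices. The integration by parts behind it is valid here,
because $z$ and the responses are jointly normal given the $U_i^t$. Optimizing over
$b$ yields
\begin{equation}\label{eq:vt}
\E(\widehat\theta_r-\theta_{r:n})^2\ge\frac c{nT}\sum_{k=1}^{k_0}
\frac1{\lambda_k^*}\Big(\frac{\partial\theta_{r:n}}{\partial z_k}\Big)^2 .
\end{equation}

\paragraph{The derivatives.}
Let $u=r/n\in[1/\log n,s/8]$. We have
$\partial\theta_{r:n}/\partial z_k=\E\{1_{\{K\ge r\}}(B_KP_k)_r\}$, and values
$|K-n/2|>d$ contribute a negligible amount. For the other values, define $\phi_K$ by
$\sin^2(\phi_K/2)=(2r-1)/(2K)$, and put $\phi=\phi_{n/2}$. Then $\phi\asymp\sqrt u$ and
\[
|\phi_K-\phi|\le C\sqrt u\,|K-n/2|/n ,
\]
where the right side has expectation at most $C\sqrt{u/n}$. Put $k_r=c_1\sqrt{n/u}$.
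If $c_1$ is a small enough constant, then $k_r\le k_0$, and parts (i) and (iii) of Lemma
\ref{lem:poly} give, for $k_r/2\le k\le k_r$,
\[
\frac1{\sqrt{\lambda_k^*}}\frac{\partial\theta_{r:n}}{\partial z_k}
=\frac{2(-1)^k}{\sqrt{\pi\sin\phi}}
\Big[\cos\big\{(k+\tfrac12)\phi-\tfrac\pi4\big\}+e_{r,k}\Big],\qquad|e_{r,k}|\le\tfrac14 .
\]
Over this range, the squared cosines sum to $k_r/4+O(1/\sin\phi)$. Since
$(x+e)^2\ge x^2/2-e^2$, (\ref{eq:vt}) becomes
\[
\E(\widehat\theta_r-\theta_{r:n})^2\ge\frac{ck_r}{nT\sqrt u}\ge\frac{c\sqrt n}{Tr}.
\]
Summing over $n/\log n\le r\le ns/8$ gives $c\sqrt n\,(\log\log n)/T$. \qed

\subsection*{A.5 Proof of Theorem \ref{thm:means}}

Fix $\eta\in(0,1)$.

\paragraph{Lower bound for $a>1/2$.}
Let $k_0=\lfloor\{(1-\eta)n\log(T/\sqrt n)\}^{1/2}\rfloor$ and $g=G+f_z$, where each $z_k$
has variance
\[
\frac{\log n}{nT\lambda_{n,k_0}}\sim n^{-3/2}(T/\sqrt n)^{-\eta}\log n .
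\]
Lemma \ref{lem:prior}(i) applies with some $\kappa>0$, and good $z$ give members of
$\cF$. The vector of all $n$ averages is $B_ng+\zeta^G+\zeta^f+\xi$, where $\zeta^G$ and
$\zeta^f$ are the parts of $\zeta$ due to $G$ and $f_z$. For good $z$, Lemma
\ref{lem:prior}(ii) gives $\E\|\zeta^f\|^2\le Cn^{-2\kappa}\tau^2$. As $\xi$ is
$N(0,\tau^2I)$, deleting $\zeta^f$ changes the joint distribution of $z$ and the
averages by $o(1)$ in total variation. The vector $\zeta^G$ is independent of $(z,\xi)$
and may be revealed.

What remains is the observation $\sum_kz_k\lambda_{n,k}^{1/2}Q_{n,k}+\xi$. For
$1\le k\le k_0$, the coordinate of its mean along $Q_{n,k}/\sqrt n$ has prior variance
at least $(\log n)/T$, and hence posterior variance $\tau^2\{1-o(1)\}$. The posterior
distribution of $\theta$ is normal. Its covariance has norm at most $\tau^2$ and, by
Lemma \ref{lem:poly}(ii), trace asymptotic to $\tau^2\omega_sk_0$. By the inequalities of
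Anderson and Chebyshev, every estimator satisfies
\[
\Pp\{\|\widehat\theta-\theta\|^2\ge(1-\eta)\tau^2\omega_sk_0\}\to1 .
\]
This remains true after restoring $\zeta^f$ and restricting to good $z$. Letting
$\eta\to0$ proves the lower bound.

\paragraph{An approximating subspace.}
Take $k=\lceil\{(1+\eta)n\log(T/\sqrt n)\}^{1/2}\rceil$ if $a>1/2$, and
$k=\lceil\sqrt n\rceil$ if $a<1/2$. In $\mathbb R^n$, let $\Pi$ be the projection onto
polynomials of degree at most $k$, and let $\Omega$ be the projection onto the first
$m$ coordinates, whose range we identify with $\mathbb R^m$. Let $\cV_1$ be spanned by
the eigenvectors of $\Pi\Omega\Pi$ with eigenvalue at least $1-\eta$. Put
$\cV=\mathbb R\one+\cV_0+\Omega\cV_1$. By Lemma \ref{lem:poly}(ii),
\begin{equation}\label{eq:dim}
\dim\cV\le C\sqrt n+\frac{{\rm tr}(\Pi\Omega\Pi)}{1-\eta}
=C\sqrt n+\frac{\{\omega_s+o(1)\}k}{1-\eta}.
\end{equation}

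Call $u$ \emph{central} if $w/2\le nu\le m-w/2$. If $u$ is not central, then
monotonicity in $u$ and Hoeffding's inequality show that $h_u$ or $\one-h_u$ is
negligible on $w<r\le m-w$. Lemma \ref{lem:cone}(ii) then gives
${\rm dist}(h_u,\cV)\le n^{-a-2}$. If $u$ is central, then $h_u$ differs negligibly from
$B_n1_{[0,u]}$. By Lemma \ref{lem:poly}(i) and (\ref{eq:leg}),
\[
\|h_u-\Pi h_u\|^2\le C\varrho^2,\qquad\varrho^2=(n/k)\,e^{-k^2/n}.
\]
Moreover, $\eta\,{\rm dist}(\Pi h_u,\cV_1)^2\le\|(I-\Omega)\Pi h_u\|^2\le\|h_u-\Pi h_u\|^2$,
because $\Omega h_u=h_u$. Hence ${\rm dist}(h_u,\cV)\le C_\eta\varrho$. For both choices of $k$,
\begin{equation}\label{eq:small}
\tau\varrho\log n=o(\sqrt n/T).
\end{equation}
Indeed, $\tau\varrho T/\sqrt n$ is at most $C(T/\sqrt n)^{-\eta/2}$ in the first case and
$C(T/\sqrt n)^{1/2}$ in the second.

\paragraph{Upper bound.}
Let $\xi^\perp$ be the component of $\xi$ orthogonal to $\cV$, and let $Z$ be the
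supremum of $|\langle\xi^\perp,h_u\rangle|$ over central $u$. The curve $u\mapsto h_u$ has
length at most $m$, since its coordinates are monotone. The Gaussian maximal
inequality on a net of polynomial size gives $\E Z^2\le C_\eta\tau^2\varrho^2\log n$.

Represent $f\in\cK$ as in Lemma \ref{lem:cone}(i). The total mass of $\nu$ is at most
$2\|f\|$. With $j=\lceil w/4\rceil$, we have $h_u(j)-h_u(m-j)\ge1/2$ for central $u$. As
$f$ is nonincreasing, the central mass is at most $2(f_j-f_{m-j})\le4\|f\|/\sqrt j$. Thus
\[
|\langle\xi^\perp,f\rangle|\le C\|f\|\,\big(Z/\sqrt w+n^{-a-2}\|\xi\|\big).
\]
Apply this to $f=\theta$ and $f=\widehat\theta^{\rm D}$, both of which satisfy
$\E\|f\|^2\le Cn$. With $\Delta=\widehat\theta^{\rm D}-\theta$, (\ref{eq:small}) gives
$\E|\langle\xi^\perp,\Delta\rangle|=o(\sqrt n/T)$. Projection onto a convex set containing
$\theta$ gives $\|\Delta\|^2\le\langle\xi+\zeta,\Delta\rangle$. Therefore
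\[
\E\|\Delta\|^2\le\big\{\tau\sqrt{\dim\cV}+(\E\|\zeta\|^2)^{1/2}\big\}
(\E\|\Delta\|^2)^{1/2}+o(\sqrt n/T),
\]
uniformly on $\cF$. By (\ref{eq:dim}) and Lemma \ref{lem:var}, the risk is $O(\sqrt n/T)$
if $a<1/2$. If $a>1/2$, then $\sqrt n=o(k)$, and the risk is at most
$\{1+o(1)\}\tau^2\omega_sk/(1-\eta)$. Letting $\eta\to0$ completes the proof. \qed

\subsection*{A.6 Proof of Theorem \ref{thm:iso}}

Here $\E\|\zeta\|^2=O(1/T)$, and projection is a contraction. We may therefore replace
$y$ by $\theta+\xi$. Consecutive coordinates of $\theta$ differ by a fixed multiple of
$1/(n+1)$. Put $b=\lceil C_1(n\tau)^{2/3}\rceil$, and let $m/3\le r\le2m/3$. Writing
$\bar\xi_{i:j}$ for the average of $\xi_i,\ldots,\xi_j$, the min--max formula for isotonic
regression gives
\[
\widehat\theta^{\rm O}_r\ge\theta_{r+b:n}-\max_{i\le r}|\bar\xi_{i:r+b}|,\qquad
\widehat\theta^{\rm O}_{r+3b}\le\theta_{r+2b:n}+\max_{j\ge r+3b}|\bar\xi_{r+2b:j}| .
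\]
By Doob's inequality for reverse martingales, each maximum has second moment at
most $4\tau^2/b$. For large $C_1$, it follows that
$\widehat\theta^{\rm O}_r>\widehat\theta^{\rm O}_{r+3b}$ with probability at least $3/4$. The same
holds with $r-3b$ in place of $r$. So, with probability at least $1/2$, the pooled block
containing $r$ lies within distance $3b$ of $r$.

The derivative of $\widehat\theta^{\rm O}_r$ in $\xi_j$ is the reciprocal of the block length
if $j$ is in that block, and is zero otherwise. By Gaussian integration by parts,
$\widehat\theta^{\rm O}_r$ has covariance at least $\tau^2/2$ with $\sum_{|j-r|\le3b}\xi_j$.
Hence $\var(\widehat\theta^{\rm O}_r)\ge\tau^2/\{4(6b+1)\}$. Summing over $r$ proves the
theorem, since $n/b\asymp\min\{n,(nT)^{1/3}\}$. \qed

\begin{thebibliography}{99}

\bibitem[Bigot and Gadat(2010)]{Bigot:2010}
Bigot, J. and Gadat, S. (2010). A deconvolution approach to estimation of a common
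shape in a shifted curves model. \emph{Ann. Statist.}, 38, 2422--2464.

\bibitem[Bobkov and Ledoux(2019)]{Bobkov:2019}
Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order
statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.}, 261.

\bibitem[Chatterjee et al.(2015)]{Chatterjee:2015}
Chatterjee, S., Guntuboyina, A. and Sen, B. (2015). On risk bounds in isotonic and
other shape restricted regression problems. \emph{Ann. Statist.}, 43, 1774--1800.

\bibitem[Derriennic(1981)]{Derriennic:1981}
Derriennic, M.-M. (1981). Sur l'approximation de fonctions int\'egrables sur $[0,1]$
par des polyn\^omes de Bernstein modifi\'es. \emph{J. Approx. Theory}, 31, 325--343.

\bibitem[Frey and Ozturk(2011)]{Frey:2011}
Frey, J. and Ozturk, O. (2011). Constrained estimation using judgment
post-stratification. \emph{Ann. Inst. Statist. Math.}, 63, 769--789.

\bibitem[Gill and Levit(1995)]{Gill:1995}
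Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a
Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 59--79.

\bibitem[Hoeffding(1948)]{Hoeffding:1948}
Hoeffding, W. (1948). A class of statistics with asymptotically normal
distribution. \emph{Ann. Math. Statist.}, 19, 293--325.

\bibitem[Holt and Smith(1979)]{Holt:1979}
Holt, D. and Smith, T. M. F. (1979). Post stratification.
\emph{J. Roy. Statist. Soc. Ser. A}, 142, 33--46.

\bibitem[Jiang(2026)]{Jiang:2026}
Jiang, H. (2026). Polylogarithmic sparsity of randomly reweighted NPMLEs for
Gaussian mixtures. arXiv:2610.01088.

\bibitem[Kadane(1971)]{Kadane:1971}
Kadane, J. B. (1971). A moment problem for order statistics.
\emph{Ann. Math. Statist.}, 42, 745--751.

\bibitem[Kim et al.(2017)]{Kim:2017}
Kim, Y., Lim, J., Choi, Y.-G., Choi, S. and Park, D. H. (2017). Regression with
partially observed ranks on a covariate: distribution-guided scores for ranks.
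arXiv:1701.01097.

\bibitem[Kimeldorf et al.(1992)]{Kimeldorf:1992}
Kimeldorf, G., Sampson, A. R. and Whitaker, L. R. (1992). Min and max scorings for
two-sample ordinal data. \emph{J. Amer. Statist. Assoc.}, 87, 241--247.

\bibitem[Kneip and Gasser(1992)]{Kneip:1992}
Kneip, A. and Gasser, T. (1992). Statistical tools to analyze data representing a
sample of curves. \emph{Ann. Statist.}, 20, 1266--1305.

\bibitem[Lando and Benjrada(2025)]{Lando:2025}
Lando, T. and Benjrada, M. E.-S. (2025). A new class of tests for convex-ordered
families based on expected order statistics. arXiv:2501.14075.

\bibitem[Mallows(1973)]{Mallows:1973}
Mallows, C. L. (1973). Bounds on distribution functions in terms of expectations
of order-statistics. \emph{Ann. Probab.}, 1, 297--303.

\bibitem[Polyanskiy and Wu(2020)]{Polyanskiy:2020}
Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric
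maximum likelihood estimator in mixture models. arXiv:2008.08244.

\bibitem[Schucany et al.(1971)]{Schucany:1971}
Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in
estimation. \emph{J. Amer. Statist. Assoc.}, 66, 524--533.

\bibitem[Szeg\H{o}(1975)]{Szego:1975}
Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical
Society, Providence.

\bibitem[Wang et al.(2008)]{Wang:2008}
Wang, X., Lim, J. and Stokes, L. (2008). A nonparametric mean estimator for
judgment poststratified data. \emph{Biometrics}, 64, 355--363.

\bibitem[Zhang(2002)]{Zhang:2002}
Zhang, C.-H. (2002). Risk bounds in isotonic regression.
\emph{Ann. Statist.}, 30, 528--555.

\end{thebibliography}

\end{document}
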